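# Linear Quadratic Design Is Within a Sharp Logarithmic Factor of the Best Small-Gain Margin Under Mismatched Uncertainty and State-Independent Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controllers for networked systems with mismatched uncertainty are often obtained from a linear quadratic (LQ) problem for a virtual plant with an extra, fictitious input. We ask how much robustness is given up in this way. Robustness is measured by the small-gain margin, the reciprocal of the mean-square $\ell_2$ gain seen by an unstructured norm-bounded uncertainty. We consider discrete-time state feedback with hold actuators on any finite horizon, under any denial-of-service (DoS) process that is independent of the state and has a known law. If the best causal controller has normalized margin $\delta_*$, then the LQ law whose weights are those of the uncertainty bound has margin at least $\delta_*/(3+\frac1\pi\ln\frac1{\delta_*})$. The factor involves neither the dimension, the horizon, nor the duration and frequency of the attacks. The coefficient $1/\pi$ is optimal even without DoS. The virtual input cannot lower it, however its strength and the scalar weights of the design are tuned.

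## I. Introduction

The controller of a Networked Control System (NCS) has to work with an inexact model, over a channel that an attacker can block. Stability under DoS attacks of limited duration and frequency was established in [2]. Tripathy, Chamanbaz and Bouffanais [1] extended this analysis to discrete-time plants with mismatched uncertainty. Their gain comes from the optimal control approach of Lin [3]: the uncertainty bound is placed in a quadratic cost, a virtual input is attached to the directions outside the range of the input matrix, and one Riccati equation is solved. The approach comes with a sufficient test for robust stability. It does not say how the resulting controller compares with the most robust one.

Several results bear on this comparison. Let $\gamma$ be the optimal $\mathcal H_\infty$ gain of a plant of order $n$. Gain bounds for least-squares estimators of the uncorrupted output appear in [6], [7], and by duality they cover regulators with *matched* disturbances. For mismatched perturbations, Lyapunov estimates go back to [4]; see [5] for a recent treatment. With identity weights, such an estimate bounds the gain of the LQ loop by $2\|P\|\le2\gamma^2$, where $P$ solves the Riccati equation. This is a loss factor of $2\gamma$. For time-invariant loops, one can also express the LQ error through the anticausal part of the clairvoyant controller [8] and apply the Hankel singular value bound of [9]. This gives a factor of order $n$. To our knowledge, no dimension-free logarithmic factor has been obtained, and the effect of the virtual input on the worst-case loss has not been studied.

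In this paper, we determine the worst-case loss to leading order. The contributions are as follows.

- We prove that the LQ law with the weights of the uncertainty bound has gain at most $\gamma_*(3+\frac1\pi\ln\gamma_*)$, where $\gamma_*$ is optimal among all causal controllers. This holds on every finite horizon and for every state-independent DoS process with known law, Markovian or not (Theorem 1). Without DoS, it also holds for the stationary gain (Corollary 1).
- We construct plants on which every virtual-input design with scalar weights loses a factor of at least $(\frac1\pi-o(1))\ln\gamma$. On these plants the loss is realized by a real, constant perturbation (Theorem 2).
- We show by an example that the test of [1], with scalar weights, may certify only the square of the true margin, up to a constant.

### Notations and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm or an induced operator norm, and $B^+=(B^TB)^{-1}B^T$. We write $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. In Section III-B, all constants implied by $O(\cdot)$ are absolute.

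Time runs over $k=0,\dots,\bar k$. The random variable $s(k)$ equals $1$ if a transmission succeeds at time $k$, and $0$ otherwise. We set $\nu(k)=s(0)+\dots+s(k)$ and $\nu(-1)=0$. The $i$-th successful instant is $k_i$, with $k_0=-1$, and with $k_i=\infty$ if there are fewer than $i$ successes.

**Definition 1 (Adapted signal).** A signal $f$ is adapted if $f(k)$ is a function of $s(0),\dots,s(k)$. Adapted signals form a finite-dimensional Hilbert space with inner product $\langle f,f'\rangle=\mathbb E\sum_k f(k)^Tf'(k)$ and norm $\|f\|_2$.

**Definition 2 (Gain).** The gain of a map $w\mapsto\eta$ between adapted signals is $\sup_{w\ne0}\|\eta\|_2/\|w\|_2$.

## II. Problem Formulation and Preliminaries

### A. Problem description

Consider the uncertain system with a hold actuator
$$x(k+1)=(A+\Delta A(k))x(k)+Bu(k),\qquad u(k)=u(k-1)\ \text{ if } s(k)=0, \tag{1}$$
where $B$ has full column rank and $u(-1)=0$. The perturbation is adapted, need not be matched, and satisfies
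$$\Delta A(k)^T\Delta A(k)\le\delta^2F. \tag{2}$$
The positive definite matrix $F$ is normalized so that $F\ge I$. Replacing the perturbation by a disturbance gives
$$x(k)=Ax(k-1)+Bu(k-1)+w(k),\qquad \eta(k)=\begin{bmatrix}F^{1/2}x(k)\\ R^{1/2}u(k)\end{bmatrix}, \tag{3}$$
with $x(-1)=0$. The weight $R=0$ corresponds to (2). We allow any $R\ge0$, which also accommodates uncertainty in $B$.

An input is *admissible* if it is adapted and obeys the hold rule in (1). A *controller* selects $u(k)$ at each successful instant as an arbitrary function of the present and past values of $s$ and $x$. It applies zero as long as the state has been zero. Its gain is that of the map $w\mapsto\eta$. Let $\gamma_*$ be the infimum of the gains of all controllers. Since $x(0)=w(0)$, we have $\gamma_*\ge1$.

System (1) is the case $w(0)=x(0)$, $w(k+1)=\Delta A(k)x(k)$ of (3), for which $\|w\|_2\le\|x(0)\|+\delta\|\eta\|_2$. A controller with gain $\gamma$ therefore ensures
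$$\|\eta\|_2\le\frac{\gamma}{1-\delta\gamma}\|x(0)\|\qquad\text{whenever }\delta<1/\gamma .$$
We call $1/\gamma$ its *small-gain margin*, and put $\delta_*=1/\gamma_*$.

For the stationary problem without DoS, with $(A,B)$ stabilizable, we write
$$\gamma(K)=\|F^{1/2}(zI-A-BK)^{-1}\|_{\mathcal H_\infty},\qquad\gamma_\infty=\inf_K\gamma(K),$$
where $\gamma(K)=\infty$ if $K$ is not stabilizing. Here $1/\gamma(K)$ is the supremum of those $\delta$ for which a single quadratic Lyapunov function proves stability under (2) [13].

**Problem Statement:** Find the worst-case ratio between the best small-gain margin and the margin delivered by the optimal control approach. Decide whether the virtual input improves this ratio.

**Proposed Solution:** We write the LQ closed loop as a triangular operator matrix whose corners have norm at most $\gamma_*$. We then show that only $O(\gamma_*)$ of its diagonals matter, when time is counted in successful transmissions. For the converse, we solve the virtual problem asymptotically on a family of delay lines.

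### B. Optimal Control Approach for Robust Controller Design

The *LQ law* is obtained by backward dynamic programming for (3) with $w=0$, subject to the hold rule. At successful instants it has the form $u(k)=K_kx(k)$, where $K_k$ depends on $s(0),\dots,s(k)$. From every state and history, it minimizes the conditional expectation of $\sum_{l\ge k}\|\eta(l)\|^2$. If the minimizer is not unique, any linear choice may be made. We denote its closed-loop map by $T:w\mapsto\eta$.

The *virtual-input design* of [1] uses the system
$$x(k+1)=Ax(k)+Bu(k)+\alpha(I-BB^+)v(k) \tag{4}$$
and minimizes
$$\sum_{k\ge0}\big\{x^T(Q+F)x+u^TR_1u+v^TR_2v\big\}. \tag{5}$$
Only the part $u=Kx$ of the optimal feedback is applied to the plant. When $F=I$, we say that the design has *scalar weights* if $Q=qI$, $R_1=r_1I$ and $R_2=r_2I$, with $q\ge0$, $r_1,r_2>0$ and $\alpha\in\mathbb R$. Up to scaling, the example in [1] is of this type. Put $\varrho=r_1/(1+q)$ and $g=\alpha^2(1+q)/r_2$. After rescaling $v$, the problem becomes
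$$\min\sum_{k\ge0}\big\{\|x\|^2+\varrho\|u\|^2+\|v\|^2\big\},\qquad x^+=Ax+Bu+\sqrt g\,(I-BB^+)v. \tag{6}$$
We allow all $\varrho,g\ge0$ in (6). Its optimal trajectory is unique and tends to zero. With value function $x^TPx$ and costate $\lambda=Px$, it satisfies
$$\begin{aligned}\lambda(k)&=x(k)+A^T\lambda(k+1),\qquad \varrho u(k)=-B^T\lambda(k+1),\\ x(k+1)&=Ax(k)+Bu(k)-g(I-BB^+)\lambda(k+1).\end{aligned} \tag{7}$$

## III. Main Results

### A. A guarantee in the presence of DoS

**Assumption 1 (DoS process).** The law of $(s(0),\dots,s(\bar k))$ is known to the designer and does not depend on $x$, $u$ or $w$.

No bound on duration or frequency is imposed. Three lemmas precede the theorem. The first is a classical estimate for triangular truncation (cf. [12]), which we prove with the coefficients of Landau [11].

**Lemma 1.** Let $Y=[Y_{ij}]_{i,j=1}^D$, $D\ge2$, be a strictly upper triangular operator matrix. If every corner $[Y_{ij}]_{i<l\le j}$ has norm at most $\gamma$, then
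$$\|Y\|\le\gamma\Big(1+\frac1\pi\ln\frac{4D-5}{3}\Big).$$

*Proof.* Arveson's distance formula [10] states that the least norm of a matrix with prescribed entries above the diagonal equals the largest norm of these corners. Hence there is an $X$ with $\|X\|\le\gamma$ and $X_{ij}=Y_{ij}$ for $i<j$.

Let $c_l=4^{-l}\binom{2l}{l}$ be the Taylor coefficients of $(1-z)^{-1/2}$, with $c_l=0$ for $l<0$. Then $\sum_lc_{l-i}c_{j-1-l}$ equals $1$ for $i<j$ and $0$ otherwise. For block vectors $f,h$, put $f^{(l)}_i=c_{l-i}f_i$ and $h^{(l)}_j=c_{j-1-l}h_j$. The Cauchy–Schwarz inequality gives
$$|\langle f,Yh\rangle|=\Big|\sum_{l=1}^{D-1}\langle f^{(l)},Xh^{(l)}\rangle\Big|\le\gamma\|f\|\|h\|\sum_{l=0}^{D-2}c_l^2 .$$
The sequence $(l+\frac14)c_l^2$ increases to $1/\pi$. By convexity, $\sum_{l=1}^{D-2}(l+\frac14)^{-1}\le\int_{3/4}^{D-5/4}dt/t$. The bound follows. ∎

Let $E_j$ multiply $w(k)$ by the indicator of $\{k_{j-1}<k\le k_j\}=\{\nu(k-1)=j-1\}$. The $E_j$, $j\ge1$, are mutually orthogonal projections on adapted signals, and their sum is the identity. Put $E_{\ge j}=\sum_{l\ge j}E_l$.

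Let $\mathcal N_i$ be the space of outputs $\eta$ of (3) produced by $w=0$ and by admissible inputs that vanish for $k<k_i$. Its elements vanish for $k<k_i$. These spaces decrease with $i$ and are eventually zero. Let $\Pi_i$ be the orthogonal projection onto $\mathcal N_i$.

**Lemma 2.** Under Assumption 1,
$$\Pi_iTE_j=0\quad(j\le i),\qquad\quad\|(I-\Pi_j)TE_{\ge j}\|\le\gamma_*\quad(j\ge1). \tag{8}$$

*Proof.* Let $w=E_jw$ with $j\le i$, so that $w$ vanishes after $k_i$. Adding an element of $\mathcal N_i$ to $Tw$ changes neither the trajectory before $k_i$ nor $x(k_i)$, and it yields another admissible continuation. Conditionally on each history ending at $k_i$, the LQ continuation has the least cost. Thus $Tw$ has the least norm in $Tw+\mathcal N_i$, which means that $Tw\perp\mathcal N_i$.

Now let $w=E_{\ge j}w$. Under any controller, the state and the input vanish up to time $k_{j-1}$. By the hold rule, the input vanishes for all $k<k_j$. The output $\eta$ of that controller therefore satisfies $\eta-Tw\in\mathcal N_j$, and so
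$$\|(I-\Pi_j)Tw\|_2=\|(I-\Pi_j)\eta\|_2\le\|\eta\|_2 .$$
Taking the infimum over controllers proves the second claim. ∎

The next lemma removes the horizon from the estimate. It shows that LQ-optimal trajectories decay within $O(\gamma_*)$ successful transmissions. The idea of multiplying a solution by a slowly varying weight is familiar from decay estimates such as [15]. Here the weight is a transmission count, so that the hold rule is respected.

**Lemma 3.** Under Assumption 1, let $\eta\in\mathcal N_1$ be orthogonal to $\mathcal N_i$, and put $V_j=\mathbb E\sum_{k\ge k_j}\|\eta(k)\|^2$. Then
$$V_{i+d}\le e^{1-d/\gamma_*}\|\eta\|_2^2\qquad(d\ge0). \tag{9}$$

*Proof.* Let $(x,u)$ be a disturbance-free trajectory with output $\eta$. Fix $j\ge i$ and set $\chi(k)=\max\{\nu(k)-j+1,0\}$. Since $\chi$ changes only at successful instants, $\chi u$ is admissible. It vanishes before $k_j$. The pair $(\chi x,\chi u)$ solves (3) with
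$$w(k)=\big(\chi(k)-\chi(k-1)\big)x(k).$$
This disturbance is supported on the instants $k_l$, $l\ge j$. Hence $w=E_{\ge j}w$, and $F\ge I$ gives $\|w\|_2^2\le V_j$.

We have $\chi\eta-Tw\in\mathcal N_j$ and $\eta\perp\mathcal N_j$. Moreover, $(I-\Pi_j)Tw$ vanishes before $k_j$. Using (8), we obtain
$$S_j:=\sum_{l\ge j}V_l=\langle\eta,\chi\eta\rangle=\langle\eta,(I-\Pi_j)Tw\rangle\le\gamma_*V_j .$$
Consequently $S_{j+1}=S_j-V_j\le e^{-1/\gamma_*}S_j$ for all $j\ge i$.

Let $a=\lceil\gamma_*\rceil$. The sequence $V_j$ is nonincreasing, so for $d\ge a-1$,
$$aV_{i+d}\le S_{i+d-a+1}\le e^{-(d-a+1)/\gamma_*}\gamma_*V_i\le a\,e^{1-d/\gamma_*}\|\eta\|_2^2 .$$
For $d<a-1$, the factor in (9) exceeds one and the claim is trivial. ∎

**Theorem 1.** Suppose that Assumption 1 holds, $F\ge I$ and $R\ge0$. For every plant (3) and every finite horizon, the gain of the LQ law satisfies
$$\|T\|\le\gamma_*\Big(3+\frac1\pi\ln\gamma_*\Big). \tag{10}$$
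Equivalently, its small-gain margin is at least $\delta_*/(3+\frac1\pi\ln\frac1{\delta_*})$.

*Proof.* Write $\gamma=\gamma_*$ and $D=\lceil8\gamma\rceil$. Group the transmissions in blocks of $D$ by setting, for $a\ge0$,
$$\mathsf P_a=\Pi_{aD+1}-\Pi_{(a+1)D+1},\qquad\mathsf E_a=E_{aD+1}+\dots+E_{(a+1)D}.$$
By (8), $(\Pi_i-\Pi_{i+1})TE_j=0$ for $j\le i$. Therefore
$$\Pi_1T=\sum_{b\ge0}Y_b,\qquad Y_b=\sum_{a\ge0}\mathsf P_aT\mathsf E_{a+b}.$$
By orthogonality, $\|Y_b\|=\max_a\|\mathsf P_aT\mathsf E_{a+b}\|$. We distinguish two cases.

**Case 1. Diagonal blocks ($b=0$).** The operator $\mathsf P_aT\mathsf E_a$ is a strictly upper triangular $D\times D$ matrix with entries $(\Pi_i-\Pi_{i+1})TE_j$. Each corner is a compression of some $(I-\Pi_l)TE_{\ge l}$. Lemmas 1 and 2 give
$$\|Y_0\|\le\gamma\Big(1+\frac1\pi\ln\frac{32\gamma}{3}\Big)\le\gamma\Big(1.754+\frac1\pi\ln\gamma\Big).$$

**Case 2. Off-diagonal blocks ($b\ge1$).** Put $i=(a+1)D+1$ and $j=(a+b)D+1$. Take unit vectors $\eta=\mathsf P_a\eta$ and $w=\mathsf E_{a+b}w$. Since $\eta\perp\mathcal N_j$,
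$$\langle\eta,Tw\rangle=\langle\eta,(I-\Pi_j)Tw\rangle .$$
By (8), this gives $\|Y_1\|\le\gamma$. For $b\ge2$, note that $(I-\Pi_j)Tw$ vanishes for $k\le k_{j-1}$. Lemma 3 with $d=(b-1)D-1$ then yields
$$|\langle\eta,Tw\rangle|\le\gamma\sqrt{V_{j-1}}\le\gamma e^{1-4(b-1)}.$$
Hence $\sum_{b\ge1}\|Y_b\|\le\gamma\big(1+e^{-3}/(1-e^{-4})\big)\le1.051\gamma$.

Together, the two cases give $\|\Pi_1T\|\le\gamma\Lambda$ with $\Lambda=2.81+\frac1\pi\ln\gamma$. By (8) with $j=1$, we also have $\|(I-\Pi_1)T\|\le\gamma$. Thus
$$\|T\|\le\gamma\sqrt{1+\Lambda^2}\le\gamma\Big(\Lambda+\frac1{2\Lambda}\Big)\le\gamma\Big(2.99+\frac1\pi\ln\gamma\Big), \tag{11}$$
which implies (10). ∎

**Corollary 1.** Let $(A,B)$ be stabilizable and $F\ge I$, and suppose that there is no DoS. For $\alpha=0$, $Q=qF$ with $q\ge0$, and $R_1=r_1I$ with $r_1>0$ small enough, the design (4)–(5) satisfies
$$\gamma(K)\le\gamma_\infty\Big(3+\frac1\pi\ln\gamma_\infty\Big).$$

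*Proof.* By scaling the cost, we may take $q=0$. Apply (11) with $s\equiv1$ and $R=0$, noting that $\gamma_*\le\gamma_\infty$ on every horizon. As the horizon grows, the Riccati iterates increase to a limit $P_0\ge F$. Since $B^TP_0B>0$, the gain at each fixed time converges to a matrix $K_0$. It satisfies $P_0=F+(A+BK_0)^TP_0(A+BK_0)$ and is therefore stabilizing. Passing to the limit on each fixed time window gives
$$\gamma(K_0)\le\gamma_\infty\Big(2.99+\frac1\pi\ln\gamma_\infty\Big).$$
Using $K_0$ as a competitor shows that the Riccati solution for $R_1=r_1I$ lies between $P_0$ and $P_0+Cr_1I$, for a constant $C$ depending on the plant. Hence $K\to K_0$ as $r_1\to0$. Since $\gamma(\cdot)$ is continuous at stabilizing gains, the claim follows. ∎

**Remark 1.** Event-triggered schedules depend on the state and fall outside Assumption 1. Without DoS, however, the rule of [1] keeps the measurement error within $\sqrt\mu\,\|x\|$, so that the error can be included in $w$. The gain of Corollary 1 then stabilizes the event-triggered loop whenever $(\delta+\sqrt\mu\,\|BK\|)\gamma(K)<1$.

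### B. Sharpness and the role of the virtual input

From now on, $F=I$ and there is no DoS. For $N\in\mathbb N$ and $\beta>0$, let $\Sigma(N,\beta)$ be the plant with state $(\xi,p_0,\dots,p_N,y)$ and dynamics
$$\xi^+=0,\qquad p_0^+=u,\qquad p_j^+=p_{j-1}+\frac{\beta}{j}\xi\quad(1\le j\le N),\qquad y^+=\beta p_N . \tag{12}$$
Put $\ell=H_N$. The strength of the virtual input is measured by $\theta=\sqrt g\,\beta^2\ell$.

**Lemma 4.** Let $N$ exceed a suitable absolute constant, and let $\beta^2\ge N\ell$. The following hold for $\Sigma(N,\beta)$.

(a) $\gamma_\infty\le\pi\beta^2+O(\beta\ell\sqrt N)$.

(b) Suppose that $\theta\le4$, that $g\varrho\beta^2\ell^3\le1$, and that the gain $K$ from (6) stabilizes (12). Then $\theta<2$ and $\|(I-A-BK)^{-1}\|\ge\beta^2(\ell-O(1))$.

*Proof of (a).* By Nehari's theorem [14], the $L_\infty$ distance from $\sum_{l=1}^Nz^l/l$ to the stable proper transfer functions equals the norm of its Hankel matrix. That matrix is nonnegative and entrywise dominated by the $N\times N$ Hilbert matrix, whose norm is less than $\pi$. Hence some stable, proper, real rational $G$ satisfies $|G(z)+\sum_{l=1}^Nz^l/l|\le\pi$ on $|z|=1$.

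Apply $u=\beta G(z)\xi$ in (3). Then $\xi=w_\xi$ and
$$p_j=\beta z^{-j-1}\Big(G+\sum_{l=1}^j\frac{z^l}{l}\Big)w_\xi+\sum_{l=0}^jz^{l-j}w_{p_l}.$$
The gain from $w$ to each $p_j$ is at most $\beta(\pi+\ell)+\sqrt{N+1}$. The gain to $y$ is at most $\pi\beta^2+\beta\sqrt{N+1}+1$. This dynamic state feedback therefore attains the stated bound.

A static gain does as well, by a standard argument. For any larger gain level, the strict bounded real lemma supplies a positive definite quadratic storage function of $x$ and the filter state. Minimize it over the filter state, and apply the input that the dynamic controller would produce at the minimizer. This input is linear in $x$, and the minimized function satisfies the same strict dissipation inequality.

*Proof of (b).* Put $t_j=1-H_j/\ell$, so that $t_0=1$ and $t_N=0$. We evaluate $K$ on the two states
$$x^{(1)}:\ \xi=0,\ p_j=1,\ y=\beta;\qquad\quad x^{(2)}:\ \xi=\frac1{\beta\ell},\ p_j=-t_j,\ y=0 .$$
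Let $\psi(t)=1$ for the first state and $\psi(t)=-t$ for the second. Along the optimal trajectory of (6) from either state, define
$$\bar p=\sup_{k\ge1,\;j}|p_j(k)|<\infty,\qquad f_i=p_N(N+1-i)\quad(i\le N),\qquad\zeta_k=-\beta\ell\,\xi(k)\quad(k\ge1).$$
The hypotheses give $N/\beta^2\le1/\ell$ and $gN\beta^2=O(1/\ell)$.

*Step 1: the optimality conditions.* Let $\lambda_j$ be the costate of $p_j$. For $k\ge1$, (7) gives
$$\lambda_N(k)=\Big(1+\frac{\beta^2}{1+g}\Big)p_N(k),\qquad\lambda_j(k)=p_j(k)+\lambda_{j+1}(k+1)\quad(j<N),$$
$$(1+g)\xi(k)=-g\beta\sum_{j=1}^N\frac{\lambda_j(k+1)}{j},\qquad\varrho p_0(k)=-\lambda_0(k).$$
The first line implies $\lambda_j(k)=\beta^2\big(f_{j-k+1}+O(\bar p/\ell)\big)$. Hence
$$\zeta_k=\theta^2\Big(\frac1\ell\sum_{j=1}^N\frac{f_{j-k}}{j}+O(\bar p/\ell)\Big), \tag{13}$$
and in particular $\zeta_k=O(\theta^2\bar p)$. For $1\le j\le N$ and $k\ge1$, the state equation reads
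$$p_j(1)=\psi(t_j)+O\Big(\frac{\bar p}{\ell}\Big),\qquad p_j(k+1)=p_{j-1}(k)-\frac{\zeta_k}{\ell j}+O\Big(\frac{\bar p}{N\ell}\Big). \tag{14}$$

Put $d_k=\ell^{-1}\sum_{j=1}^N\zeta_{k+j-1}/j$. Summing (14) along the delay line gives $f_{1-k}=p_0(k)-d_k+O(\bar p/\ell)$. Combined with $\varrho p_0(k)=-\lambda_0(k)$, this yields
$$p_0(k)=(1-\kappa)d_k+O(\bar p/\ell),\qquad\kappa=\frac{\varrho}{\varrho+\beta^2}.$$
Now $d_k=O(\theta^2\bar p)$ and $\kappa\theta^2\le g\varrho\beta^2\ell^2\le1/\ell$. Therefore
$$p_0(k)=d_k+O(\bar p/\ell)\quad(k\ge1),\qquad f_i=O(\bar p/\ell)\quad(i\le0). \tag{15}$$

Let $J$ be the $N\times N$ matrix with $J_{ik}=1/(\ell(i+k))$ for $i+k\le N$, and zero otherwise. Its row sums are at most one. By (13)–(15), the vectors $f=(f_i)_{i=1}^N$ and $\zeta=(\zeta_k)_{k=1}^N$ satisfy, in the maximum norm,
$$\zeta=\theta^2Jf+O(\bar p/\ell),\qquad f=(\psi(t_i))_i-J\zeta+O(\bar p/\ell). \tag{16}$$
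In addition, $\zeta_k=O(\bar p/\ell)$ for $k>N$.

*Step 2: $J$ acts as an integrator.* If $\phi$ has Lipschitz constant $O(1)$ on $[0,1]$, then
$$\sum_{k=1}^{N-i}\frac{\phi(t_k)}{\ell(i+k)}=\int_0^{t_i}\phi(t)\,dt+O(1/\ell)\qquad(0\le i\le N). \tag{17}$$
Indeed, with $t_{i+k}$ in place of $t_k$, the left side is a Riemann sum of mesh at most $1/\ell$. The replacement changes the sum by $O(\ell^{-2})$, because $0\le t_k-t_{i+k}\le\ell^{-1}\ln(1+i/k)$ and
$$\sum_{k\ge1}\frac{\ln(1+i/k)}{i+k}\le\int_0^\infty\frac{\ln(1+1/t)}{1+t}\,dt<\infty .$$

Apply (17) to $\phi(t)=e^{8t}$. For large $N$, the vector $\omega_i=e^{8t_i}$ satisfies $J\omega\le\omega/8$. Thus $\theta^2J^2$ has norm at most $1/4$ in the maximum norm weighted by $\omega$. Since $1\le\omega_i\le e^8$, the inverse $(I+\theta^2J^2)^{-1}$ is $O(1)$ in the ordinary maximum norm.

It follows from (16) that $f$ and $\sup_k|\zeta_k|$ are $O(1+\bar p/\ell)$. On the other hand, (14) and (15) give $\bar p\le1+2\sup_k|\zeta_k|+O(\bar p/\ell)$. Hence $\bar p=O(1)$ for large $N$.

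*Step 3: the gain.* The equation
$$\phi(t)+\theta^2\int_0^t\!\!\int_0^{t'}\phi(t'')\,dt''dt'=\psi(t)$$
has the solution $\phi(t)=\cos\theta t$ for the first state, and $\phi(t)=-\sin(\theta t)/\theta$ for the second. At $\theta=0$ we take limits. By (16), (17) and the bound on the inverse,
$$f_i=\phi(t_i)+O(1/\ell),\qquad\zeta_k=\theta^2\int_0^{t_k}\phi(t)\,dt+O(1/\ell)\qquad(1\le i,k\le N).$$
Then (15), and (17) with $i=0$, give $u(0)=p_0(1)=\psi(1)-\phi(1)+O(1/\ell)$. That is,
$$1-Kx^{(1)}=\cos\theta+O(1/\ell),\qquad1+Kx^{(2)}=\frac{\sin\theta}{\theta}+O(1/\ell). \tag{18}$$

*Step 4: the closed loop.* The matrix $A$ is nilpotent and $(I-A)x^{(1)}=B$. Hence $\det(I-A-BK)=1-Kx^{(1)}$, and this number is positive because $K$ is stabilizing. Since $\cos\theta<-0.4$ on $[2,4]$, (18) forces $\theta<2$.

Let $e_\xi$ be the unit vector of the coordinate $\xi$. Then $(I-A)x^{(2)}=e_\xi/(\beta\ell)-B$. With $c=(1+Kx^{(2)})/(1-Kx^{(1)})$, we obtain
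$$(I-A-BK)\big(x^{(2)}+cx^{(1)}\big)=\frac{e_\xi}{\beta\ell}.$$
The $y$-coordinate of $x^{(2)}+cx^{(1)}$ is $c\beta$, so $\|(I-A-BK)^{-1}\|\ge c\beta^2\ell$. On $[0,2]$ we have $\sin\theta/\theta\ge\max\{\cos\theta,0.45\}$. The denominator of $c$ is positive, so (18) gives $c\ge1-O(1/\ell)$. ∎

**Remark 2.** For fixed $\theta<\pi/2$, (18) shows that the virtual input multiplies the steady-state gain from $w_\xi$ to $y$ by $\tan\theta/\theta+o(1)$. On these plants, it lowers the margin and then destroys nominal stability. The reason is that in (4)–(5) the virtual input cooperates with the controller, as in risk-seeking control [16], whereas the uncertainty opposes it.

The last lemma serves to confine $g$ and $\varrho$ to the range covered by Lemma 4.

**Lemma 5.** For $\tau>0$, the plant $x_1^+=u$, $x_2^+=\tau x_1+2x_2$ has $\gamma_\infty\le1+\tau+4/\tau$. If the gain from (6) stabilizes it, then $g(1+\varrho)<\tau^2/2$.

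*Proof.* Put $e=\tau x_1+2x_2$. The feedback $u=-2e/\tau$ gives a closed-loop matrix with square zero and norm $\tau+4/\tau$. This proves the first claim.

Since $Ax=(0,e)^T$, the value function of (6) is $\|x\|^2+\kappa e^2$ for some $\kappa\ge0$, and the optimal $u$ is a multiple of $e$. Let $x_2'=e+\sqrt g\,v$ and $e'=\tau u+2x_2'$ be the successors in the virtual system. Minimizing $(1+\varrho)u^2+v^2+x_2'^2+\kappa e'^2$ gives
$$(1+\varrho)u=-\kappa\tau e',\qquad e=(1+g)x_2'+2g\kappa e'.$$
By the first equation, $2x_2'=e'-\tau u$ has the sign of $e'$. Hence
$$|e|\ge2g\kappa|e'|=2g(1+\varrho)|u|/\tau .$$
In the actual loop, $e^+=2e+\tau u$. Stability therefore requires $\tau|u|>|e|$ for $e\ne0$, and the second claim follows. ∎

**Theorem 2.** Let $F=I$, and suppose that there is no DoS. There exist a constant $C$ and a sequence of stabilizable plants with $\gamma_\infty\to\infty$ that have the following property. For every $\alpha$ and all scalar weights, the gain $K$ of the design (4)–(5) either fails to stabilize the nominal plant or satisfies
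$$\gamma(K)\ge\|(I-A-BK)^{-1}\|\ge\gamma_\infty\Big(\frac1\pi\ln\gamma_\infty-\frac4\pi\ln\ln\gamma_\infty-C\Big). \tag{19}$$
In the latter case, a real constant $\Delta A$ of norm $1/\|(I-A-BK)^{-1}\|$ destroys asymptotic stability. In particular, the coefficient $1/\pi$ in Theorem 1 and Corollary 1 cannot be lowered, whatever constant replaces $3$.

*Proof.* For large $N$, put $\beta_0^2=N\ell^4$. Take the direct sum of

- the plant of Lemma 5 with $\tau=2/\beta_0^2$, and
- the plants $\Sigma(N,\beta_r)$ with $\beta_r^2=2^{-r}\beta_0^2$, for $r=0,\dots,\lceil\log_2\ell\rceil$.

Each summand has its own input, and $\beta_r^2\ge N\ell^3/2\ge N\ell$. Lemmas 4(a) and 5, applied with a block-diagonal gain, give the upper bound in
$$\sqrt N\le\beta_0\le\gamma_\infty\le\pi\beta_0^2\big(1+O(1/\ell)\big). \tag{20}$$
The lower bound holds because a unit disturbance in the coordinate $p_N$ of $\Sigma(N,\beta_0)$ produces $y=\beta_0$ one step later, under any feedback.

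With scalar weights, problem (6) decouples across the summands. Suppose that $K$ is stabilizing. Lemma 5 gives $g(1+\varrho)<2/\beta_0^4$. Thus $g\varrho\beta_r^2\ell^3\le1$ for every $r$. The numbers $\theta_r=\sqrt g\,\beta_r^2\ell$ halve as $r$ increases, and the last of them is below $\sqrt2$.

**Case 1. $\theta_0\ge2$.** Some $\theta_r$ lies in $[2,4)$. This contradicts Lemma 4(b), so the case cannot occur.

**Case 2. $\theta_0<2$.** Lemma 4(b) and (20) give
$$\|(I-A-BK)^{-1}\|\ge\beta_0^2\big(\ell-O(1)\big)\ge\gamma_\infty\big(\ell/\pi-O(1)\big).$$
By (20), $\ln\gamma_\infty\le\ell+4\ln\ell+O(1)$ and $\ell\le1+2\ln\gamma_\infty$. Hence $\ell\ge\ln\gamma_\infty-4\ln\ln\gamma_\infty-O(1)$, which proves (19).

The smallest singular value of $I-A-BK$ is $1/\|(I-A-BK)^{-1}\|$. A real rank-one $\Delta A$ of this norm therefore gives $A+BK+\Delta A$ the eigenvalue $1$. Finally, a smaller coefficient in Theorem 1 would carry over to Corollary 1 through its proof, and this would contradict (19). ∎

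## IV. Numerical Illustration

Table I evaluates the guarantee of Corollary 1 for $F=I$ and compares it with the Lyapunov estimate recalled in Section I. The entries are values of the two formulas, and they hold for plants of every order.

**Table I. Upper bounds on the ratio of the best margin to the LQ margin**

| Best margin $1/\gamma_\infty$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Lyapunov estimate, $2\gamma_\infty$ | $20$ | $200$ | $2000$ | $2\cdot10^6$ |
| Corollary 1, $3+\frac1\pi\ln\gamma_\infty$ | $3.74$ | $4.47$ | $5.20$ | $7.40$ |

A loss of order $\gamma_\infty$ does occur in the test of [1]. Let $P$ be the Riccati solution of (4)–(5), and let $A_c=A+BK$. After substitution of the Riccati equation, that test certifies the level $\delta^2=\epsilon/2$ in (2) when
$$P<\epsilon^{-1}I,\qquad P-F-A_c^T(P^{-1}-\epsilon I)^{-1}A_c>0 . \tag{21}$$
Consider the plant $x_1^+=ax_2$, $x_2^+=x_3$, $x_3^+=u$, with $a\ge1$ and $F=I$. For all scalar weights, $K=0$ and $P$ is diagonal, with $P_{11}=1+q$ and $P_{33}\le1+q+P_{22}$. The second diagonal entry of (21) requires $P_{22}>a^2(1+q)$. The third requires
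$$1+q+P_{22}>\frac{P_{22}}{1-\epsilon P_{22}}\ge P_{22}+\epsilon P_{22}^2 .$$
Hence $\epsilon<a^{-4}$, and the certified level is below $a^{-2}$ for every $\alpha$. Yet $a\le\gamma_\infty\le\gamma(0)\le1+2a$. For $a=100$, the test certifies less than $10^{-4}$, while the same gain has a margin above $4.9\cdot10^{-3}$.

## V. Conclusion

We have compared the optimal control approach to robust stabilization with the best achievable small-gain margin for unstructured mismatched uncertainty. Under any state-independent DoS process with known law, the LQ law with the weights of the uncertainty bound loses at most the factor $3+\frac1\pi\ln\frac1{\delta_*}$. The coefficient $1/\pi$ is exact, and a virtual input with scalar weights does not improve it. The latter is a worst-case statement. It does not exclude a benefit on a particular plant, or from matrix weights tuned to the plant. Attackers that react to the state are not covered.

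## References

[1] N. S. Tripathy, M. Chamanbaz and R. Bouffanais, "Robust stabilization of resource limited networked control systems under denial-of-service attack," arXiv:1909.05522, 2019.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] F. Lin, *Robust Control Design: An Optimal Control Approach*. Wiley, 2007.

[4] R. V. Patel, M. Toda and B. Sridhar, "Robustness of linear quadratic state feedback designs in the presence of system uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[5] Y. Lin, Z. Duan, T. Li, N. Bai and Z. Sun, "Characterizing robustness in nonlinear optimal control: From stability to optimality," arXiv:2607.07570, 2026.

[6] B. Hassibi and T. Kailath, "$H_\infty$ bounds for least-squares estimators," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[7] P. Bolzern, P. Colaneri, G. De Nicolao and U. Shaked, "Guaranteed $H_\infty$ robustness bounds for Wiener filtering and prediction," *Int. J. Robust Nonlinear Control*, vol. 12, 2002.

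[8] O. Sabag, S. Lale, G. Goel and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[9] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[10] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[11] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, vol. 21, 1913.

[12] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[13] A. Packard and J. Doyle, "Quadratic stability with real and complex perturbations," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[14] Z. Nehari, "On bounded bilinear forms," *Ann. of Math.*, vol. 65, 1957.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

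[16] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.
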